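# Free Independence Fills the Butterfly Cone of One-Dimensional Random Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic dynamics is expected to make local observables freely independent, so that out-of-time-ordered correlators (OTOCs) of all orders take universal values. We prove this for the infinite one-dimensional brickwork circuit of Haar-random gates at any fixed local dimension, qubits included, and we determine where in spacetime it happens. Consider two local operators separated by distance $x$ and time $t$, and let $v_B$ be the usual butterfly velocity. At every fixed order, their infinite-temperature OTOC takes its free value for $|x|<v_Bt$ and its commuting value for $|x|>v_Bt$. The mean-square error is at most $C\exp[-c(v_Bt-|x|)^2/(t+|x|)]$, with constants that depend on the order. All fixed orders therefore share one front, of width $O(\sqrt t)$. For traceless operators, the decay inside the cone holds in every initial state. For observables at finitely many points, far from each other's fronts, we show that the joint law approaches a graph product in which timelike pairs are free and spacelike pairs commute. The infinite-temperature results extend to any gate distribution that is an exact 2-design and whose support is universal and contains the identity. This includes Clifford circuits with any positive density of $T$ gates.

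## I. Introduction

A local observable evolving in a chaotic system should eventually look, relative to any other, as though it had been rotated by a Haar-random unitary. The precise form of this expectation is *free independence* [2,3]. It organizes the full eigenstate thermalization hypothesis [4] and connects it to unitary designs [5]. Its witnesses are the higher-order OTOCs
$$
\mathcal C^{(k)}(x,t)=\big\langle (A(t)B)^k\big\rangle , \tag{1}
$$
where $\langle\cdot\rangle$ is the normalized trace, $A$ acts near site $x$ and $B$ acts near the origin. Correlators with $k=4$ are also the basis of recent quantum advantage experiments [6].

The standard model of local chaotic dynamics is the brickwork circuit of Haar-random gates on qudits of dimension $d$. Its averaged $k=2$ correlator is known exactly [7,8]. It changes across a front of width $\sqrt t$ that moves at the butterfly velocity
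$$
v_B=\frac{d^2-1}{d^2+1}.
$$
That solution uses a Markov chain which has no known counterpart at general order, where the replica weights have signs.

Freeness has instead been derived in models with extra structure, such as dual-unitary circuits [9] and small systems coupled to a maximally scrambling bath [10,11]. Dowling, De Nardis, Heinrich, Turkeshi and Pappalardi [1] obtained it for random matrix product unitaries of large bond dimension. They asked how freeness relates to unitary designs and how it emerges under locality, and they proposed random brickwork circuits as a next case.

For those circuits, design theorems [12] give the Haar values once the depth exceeds a $k$-dependent multiple of the system size. This gives no information on the infinite chain. Vardhan and Wang [13] studied higher OTOCs through a domain-wall expansion, under assumptions on the structure of its terms. Mele, Mele, McClean and O'Brien [14] proved that these OTOCs fluctuate appreciably at some intermediate depth. Beyond the four-point case they left the transition window undetermined, noting that even the ensemble mean lacks a comparable analytic treatment. Anand, Akhtar, Gyawali and Mohseni [15] argued that an effective butterfly velocity should grow with $k$. Two questions thus remain. *Does a random local circuit with a small on-site dimension generate freeness in the thermodynamic limit? If so, how fast does freeness spread?*

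We answer both in one dimension. For every fixed $k$ and every $d\ge2$,
$$
\mathbb E\,\big|\mathcal C^{(k)}(x,t)-\mathcal C_\infty^{(k)}\big|^2\le C\exp\!\Big[-c\,\frac{(v_Bt-|x|)^2}{t+|x|}\Big],\qquad
\mathcal C_\infty^{(k)}=\begin{cases}\mathcal C^{(k)}_{\rm FP},&|x|<v_Bt,\\ \langle A^k\rangle\langle B^k\rangle,&|x|>v_Bt.\end{cases} \tag{2}
$$
Here $\mathcal C^{(k)}_{\rm FP}$ is the value predicted by free probability, and $C,c>0$ do not depend on $x$ or $t$. Equation (2) is the two-point case of Theorem 1, which gives the joint law of observables at any finite number of spacetime points. Table I compares this with earlier results.

| Dynamics | Regime | Result |
|---|---|---|
| Random matrix product unitaries [1] | Large bond dimension | Free values of averaged OTOCs |
| Dual-unitary and bath models [9–11] | Solvable gates or environment | Exponential approach to freeness |
| Haar brickwork [7,8] | Any $d$, $k=2$ | Front of the averaged OTOC |
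| Haar brickwork, this work | Any $d$, every fixed $k$, infinite chain | Free inside the butterfly cone and commuting outside, in mean square |

*Table I. Results on OTOCs and freeness in circuit models.*

The proof has two main ingredients. First, a correlator of fixed order cannot distinguish the circuit from one that contains a small positive density of exactly Haar-random blocks of large constant size. This supplies a large dimension even for qubits. Second, a single Cauchy–Schwarz inequality bounds *every* Weingarten diagram of these blocks by a four-point quantity. The solvable $k=2$ problem then controls all orders.

## II. From Free Probability to Random Weyl Operators

### A. Free and graph independence

Consider algebras $\mathcal A_1,\dots,\mathcal A_r$ with normalized traces. Suppose that each pair of distinct indices has been declared either *timelike* or *spacelike*. A product $a_1\cdots a_L$ with $L\geq1$ and $a_\alpha\in\mathcal A_{i_\alpha}$ is a *reduced word* if

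- every $a_\alpha$ is traceless, and
- between any two occurrences of the same index there is an index timelike to it.

The algebras are *graph independent* if spacelike pairs commute and every reduced word has zero trace. This notion is also known as $\Lambda$-freeness or $\varepsilon$-freeness [16,17], and it is realized by the graph product of the algebras [18]. It is known to arise for large random matrices acting on overlapping tensor factors [19,20].

Graph independence determines all mixed moments. Given any product, split each factor into its trace and its traceless part. If a product of traceless factors is not reduced, two factors from one algebra can be joined by exchanging spacelike neighbours, which shortens the word. By induction,
$$
a_1\cdots a_L=\mathcal M(a_1,\dots,a_L)\,\mathbb 1+\text{a linear combination of reduced words}. \tag{3}
$$
The scalar $\mathcal M$ is the graph-independent moment. If all $\|a_\alpha\|\le1$, the number of steps and the coefficients are bounded in terms of $L$.

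For two timelike algebras this is freeness, and $\mathcal M(A,B,\dots,A,B)$ is the sum over non-crossing partitions [3]
$$
\mathcal C^{(k)}_{\rm FP}=\sum_{\pi\in NC(k)}\kappa_\pi(B)\,\langle A\rangle_{\pi^*}.
$$
Here $\kappa_\pi$ are the free cumulants and $\pi^*$ is the Kreweras complement. For two spacelike algebras the moment is $\langle A^k\rangle\langle B^k\rangle$.

### B. Weyl operators

Write $\|X\|_2^2=\langle X^\dagger X\rangle$, and $\|X\|$ for the operator norm. The $d^{2|S|}$ Weyl (generalized Pauli) operators on a set of sites $S$ are unitary and orthonormal, and they form a group up to phases. For a uniformly random Weyl operator $P$ on $S$, set
$$
\Pi_S(X)=\mathbb E_P\,PXP^\dagger .
$$
This is the orthogonal projection onto the operators acting trivially on $S$. Expanding $X$ in Weyl operators gives
$$
\mathbb E_P|\langle XP\rangle|^2\le\mathbb E_P\|\Pi_S(XP)\|_2^2=d^{-2|S|}\|X\|_2^2 . \tag{4}
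$$
If $Y$ is supported on $S$ and $\|Y\|\le1$, then $Y$ commutes with $\Pi_SX$, so
$$
\|[X,Y]\|_2\le2\|X-\Pi_SX\|_2 . \tag{5}
$$

### C. Weingarten calculus

For a permutation $\omega$, let $|\omega|$ be its length in transpositions, and let $T_\omega^S$ permute replicas of the sites $S$ accordingly. Define
$$
\mathcal T^S_\omega=d^{-|S||\omega|}\,T^S_\omega .
$$
For disjoint sets, $\mathcal T^S_\omega\otimes\mathcal T^{S'}_\omega=\mathcal T^{S\cup S'}_\omega$.

**Lemma 1.** *Let $V$ be Haar random on $S$, and let $k\le K\le d^{|S|}$. Then*
$$
\mathbb E\big[V^{\otimes k}\otimes V^{\dagger\otimes k}\big]=\sum_\omega c_\omega\mathcal T^S_\omega,\qquad\sum_\omega|c_\omega|\le\Gamma_K .
$$
*The sum is over permutations of $2k$ replicas without fixed points, and $\Gamma_K\ge1$ depends only on $K$.*

*Proof.* Put $q=d^{|S|}$. The Weingarten formula [21] writes the left side as
$$\sum_{\sigma,\pi\in S_k}\mathrm{Wg}(\sigma^{-1}\pi,q)\,T^S_\omega,$$
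where $\omega$ sends $j\mapsto k+\pi(j)$ and $k+\sigma(j)\mapsto j$. This permutation has no fixed points and has as many cycles as $\sigma^{-1}\pi$. Hence $|\omega|=k+|\sigma^{-1}\pi|$. The claim follows from $\mathrm{Wg}(\tau,q)=O_k(q^{-k-|\tau|})$ [21]. ∎

For a transposition, $\mathcal T^S_{(uv)}$ is the average of $P$ on replica $u$ and $P^\dagger$ on replica $v$. Factoring each cycle into a minimal product of transpositions gives two facts.

**(W1)** We have $\mathcal T^S_\omega=\mathbb E[P_1\otimes\cdots\otimes P_{2k}]$, where the $P_u$ are random Weyl operators on $S$, up to phases. Families belonging to different cycles are independent. If $\omega$ fixes $u$, then $P_u=\mathbb 1$. Otherwise $P_u$ is uniform up to a phase.

**(W2)** If $u\ne v$ lie in one cycle of $\omega$, then $\mathcal T^S_\omega=\mathcal T^S_{\omega'}\mathcal T^S_{(uv)}$ with $\omega'=\omega\,(uv)$. The permutation $\omega'$ splits that cycle in two and keeps the others.

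## III. Random Brickwork Circuits

Place a qudit of dimension $d\ge2$ at each site of $\mathbb Z$. Layer $t\ge1$ consists of gates on the bonds $(x,x+1)$ with $x\equiv t \pmod 2$. All gates are independent, with a common law $\mu$. Let $U_t$ be the product of the first $t$ layers, and write $a(t)=U_t^\dagger aU_t$. Each quantity below involves finitely many gates, so we may work on a finite chain that contains all relevant light cones.

We call $\mu$ *admissible* if

1. it is an exact unitary 2-design, and
2. its support contains the identity and generates a dense subgroup of $U(d^2)$ modulo phases.

The Haar measure is admissible.

For distinct spacetime points $(x_i,t_i)$, $i=1,\dots,r$, with $r\ge2$, define
$$
\Delta_{ij}=v_B|t_i-t_j|-|x_i-x_j|,\qquad
\Lambda=\min_{i\ne j}\frac{\Delta_{ij}^2}{|t_i-t_j|+|x_i-x_j|}.
$$
A pair is *timelike* if $\Delta_{ij}>0$ and *spacelike* if $\Delta_{ij}<0$. These words refer to the butterfly cone, which is narrower than the light cone. Note that
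$$
|t_i-t_j|+|x_i-x_j|\ge|\Delta_{ij}|\ge\Lambda . \tag{6}
$$

**Theorem 1.** *Let $\mu$ be admissible and $L\ge1$. There are constants $C,c>0$, depending only on $\mu$ and $L$, with the following property. Take any spacetime points with $\Lambda>0$ and any indices $i_1,\dots,i_L$. Let $a_\alpha$ be deterministic operators with $\|a_\alpha\|\le1$, supported within distance $c\Lambda$ of $x_{i_\alpha}$. Then*
$$
\mathbb E\,\Big|\big\langle a_1(t_{i_1})\cdots a_L(t_{i_L})\big\rangle-\mathcal M(a_1,\dots,a_L)\Big|^2\le Ce^{-c\Lambda}.
$$

Sections III A–C prove the theorem, with three supporting lemmas proved in the appendices. Section III D applies it to OTOCs.

### A. Operator spreading and hidden Haar blocks

The only dynamical input is a four-point estimate. It follows from the Markov chain of Refs. [7,8] and is proved in App. A.

**Lemma 2.** *Let $G$ be a product of $T\ge1$ consecutive layers of Haar gates. Let $X$ be supported within distance $R$ of $x$, and let $X'$ be $GXG^\dagger$ or $G^\dagger XG$. Let $S$ be a set of sites within distance $R$ of $x'$. Put $\Delta=v_BT-|x-x'|$, and assume that $\beta=|\Delta|-2R-1>0$.*

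*(a) If $\Delta>0$ and $X$ is traceless, then*
$$\mathbb E\|\Pi_SX'\|_2^2\le\big(d^{-2|S|}+2e^{-\beta^2/2T}\big)\|X\|_2^2 .$$

*(b) If $\Delta<0$, then*
$$\mathbb E\|X'-\Pi_SX'\|_2^2\le e^{-\beta^2/2T}\|X\|_2^2 .$$

Both squared norms are homogeneous of degree two in each gate and in its conjugate. The lemma therefore holds for any joint law of the gates that has the same moments of this type.

Next, fix an interval $I$ of $\ell$ sites and $h$ consecutive layers. The gates in these layers that touch $I$ form a *block*.

**Lemma 3.** *For admissible $\mu$ and any $K\ge1$, $\ell\ge2$, there are $h\geq1$ and $p>0$ such that every such block carries probability measures $\nu,\nu'$ with the following properties.*

*(a) The mixture $p\nu+(1-p)\nu'$ and the law of independent $\mu$-gates give the same expectation to every polynomial of degree at most $K$ in each gate and at most $K$ in its conjugate.*

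*(b) Under $\nu$, the gates crossing the boundary of $I$ are identities, and the product of the other gates is an exact unitary $K$-design on $I$.*

The proof is in App. B. The lemma is a version, at the level of moments, of the splitting construction for Markov chains [22].

### B. Inserting Haar unitaries

We may assume that $\Lambda$ exceeds any given constant depending on $\mu$ and $L$, since the remaining cases follow by enlarging $C$.

Apply the rewriting (3). By Eq. (5) and Lemma 2(b), each exchange of spacelike neighbours costs at most $Ce^{-c\Lambda}$ in mean square. At equal times it costs nothing, since the supports are disjoint. It therefore suffices to prove
$$
\mathbb E|f|^2\le Ce^{-c\Lambda},\qquad f=\big\langle a_1(t_{i_1})\cdots a_L(t_{i_L})\big\rangle, \tag{7}
$$
for a reduced word. Discard the unused points while keeping the value of $\Lambda$, so that $r\le L$. Order the remaining points so that $t_1\le\dots\le t_r$.

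**Parameters.** Set $K=2L$ and $\kappa=v_B^2/8$. Choose $\ell\ge2$ such that
$$
d^\ell\ge K,\qquad \Gamma_K^{2L}\,d^{-\ell/(2(2K)!)}\le e^{-1}. \tag{8}
$$
Take $h$ and $p$ from Lemma 3, and then choose $\delta>0$ such that
$$
\Gamma_K^{2L\delta}\le e^{\kappa/8},\qquad \delta\le\frac{p\,v_B}{32(\ell+1)}. \tag{9}
$$
These constants depend only on $\mu$ and $L$. Finally put
$$
s=\lfloor\Lambda/30\rfloor,\qquad R_0=v_Bs/8,\qquad n=\lfloor\delta s\rfloor .
$$
We may assume that $s\ge h$. We take the constant $c$ of the theorem small enough that $c\Lambda\le R_0$. Prepending an even number of layers only conjugates the whole word, so we may also assume that $t_1\ge2s$.

**Good blocks.** To each point $i$ attach two *slabs*. Slab $(i,-)$ occupies the $h$ layers ending at time $t_i-s$, and slab $(i,+)$ occupies the $h$ layers following time $t_i+s$. Each slab consists of $m=\lfloor R_0/(\ell+1)\rfloor$ blocks, whose intervals are disjoint, non-adjacent and within distance $R_0$ of $x_i$. By Eq. (6), no two blocks share a gate.

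The function $|f|^2$ has degree at most $K$ in each gate and in its conjugate. By Lemma 3, its mean is unchanged if we sample the circuit as follows. Label each block *good* with probability $p$, independently. Draw the good blocks from $\nu$, the other blocks from $\nu'$, and all remaining gates from $\mu$.

Let $\Omega$ be the event that every slab has at least $n$ good blocks. Since $n\le pm/2$, the Chernoff bound gives
$$
\Pr(\Omega^c)\le2L\,e^{-pm/8}. \tag{10}
$$
Write $\mathbb E'[\,\cdot\,]=\mathbb E[1_\Omega\,\cdot\,]$. On $\Omega$, select the $n$ leftmost good blocks of each slab and number them from left to right. Operators on the selected intervals, and unions of these intervals, will always be specified through this numbering, independently of the circuit.

**Insertion.** Condition on the labels and on all gates outside one selected block. Then $|f|^2$ depends on that block only through its product $D$, and it is homogeneous of the same degree, at most $K$, in $D$ and in $\bar D$. To see this, note that an observable whose time falls strictly inside the slab belongs to another point. By Eq. (6), it is too far away to depend on the block.

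Since $D$ is a $K$-design, we may multiply it by an independent Haar unitary without changing $\mathbb E'|f|^2$. Do this for every selected block, at time $t_i-s$ or $t_i+s$ according to its slab.

From now on, Heisenberg operators refer to the circuit *without* these insertions. Let $V_i^\pm$ be the Heisenberg operator of the tensor product of the $n$ Haar unitaries inserted in slab $(i,\pm)$. The insertions conjugate each observable by the time-ordered product of the earlier $V_j^\pm$. Define
$$
W_i=V_i^+V_i^-,\qquad b_\alpha=V_i^{-\dagger}\,a_\alpha(t_i)\,V_i^-\quad(i=i_\alpha).
$$
Then the effect of the insertions is
$$
a_\alpha(t_i)\ \longmapsto\ W_1^\dagger\cdots W_{i-1}^\dagger\;b_\alpha\;W_{i-1}\cdots W_1 . \tag{11}
$$
The order used here can differ from the chronological one only for points with $|t_i-t_j|\le2s$. Such points are at least $28s$ sites apart, so their operators commute exactly and Eq. (11) remains valid.

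**Four-point estimates.** A *letter of colour $i$* is one of the following:

- an operator $a_\alpha(t_i)$ with $i_\alpha=i$, or its adjoint;
- the Heisenberg operator, at time $t_i\pm s$, of a unitary on the selected intervals of slab $(i,\pm)$.

If $S$ is a union of selected intervals of slab $(i,\pm)$, then $\Pi_S$ now uses the Weyl operators on $S$ at time $t_i\pm s$. Appendix C deduces the following from Lemma 2.

**Lemma 4.** *(a) If $S$ belongs to a slab of $i=i_\alpha$, then*
$$\mathbb E'\|\Pi_S\,a_\alpha(t_i)\|_2^2\le d^{-2|S|}+2e^{-\kappa s}.$$

*(b) If $X$ is a product of letters of colour $i$, and $S$ belongs to a slab of a point timelike to $i$, then*
$$\mathbb E'\|\Pi_SX-\langle X\rangle\mathbb 1\|_2^2\le d^{-2|S|}+2e^{-\kappa s}.$$

*(c) If $X$ and $Y$ are letters of spacelike colours, then* $\mathbb E'\|[X,Y]\|_2^2\le4e^{-\kappa s}$.

**Normal form.** Substitute Eq. (11) into $f$, and regard each $W_i$, $W_i^\dagger$ and $b_\alpha$ as a *syllable* of the corresponding colour. Suppose that two syllables of one colour are separated only by syllables spacelike to it. Move them together and merge them. Cancel adjacent pairs $W_iW_i^\dagger$ and $W_i^\dagger W_i$, and delete the syllable if nothing is left. Repeat as long as possible.

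Each step lowers the number of syllables, so the number of exchanges is bounded in terms of $L$. Call the resulting word $w$. By Lemma 4(c),
$$
\mathbb E'|f|^2\le2\,\mathbb E'|\langle w\rangle|^2+Ce^{-\kappa s}. \tag{12}
$$
By construction, any two syllables of $w$ with the same colour are separated by a syllable timelike to it.

We now identify the possible syllables. No $b_\alpha$ is ever deleted, so $w$ is nonempty. Any two $b$'s of one colour start out separated by a $b$ of a timelike colour, and they remain so. Each syllable thus contains at most one $b$.

The symbols of colour $i$, read from left to right, initially form a concatenation of $b$'s and pairs $W_i^\dagger W_i$. Both cancellations preserve this property. Within a final syllable, $W$ can therefore only come first and $W^\dagger$ can only come last. Omitting the colour, six possibilities remain:
$$
\begin{aligned}
W&=V^+V^-, & Wb&=V^+aV^-, & b&=V^{-\dagger}aV^-,\\
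W^\dagger&=V^{-\dagger}V^{+\dagger}, & bW^\dagger&=V^{-\dagger}aV^{+\dagger}, & WbW^\dagger&=V^+aV^{+\dagger}.
\end{aligned} \tag{13}
$$
We spell $w$ using the right-hand sides. Each syllable has exactly two $V$-letters, one at each end. If they come from the same slab, they enclose a single traceless observable. Each $V_i^\pm$ occurs in $w$ as often as its adjoint, and at most $L$ times.

### C. Bounding every Weingarten diagram

Apply Lemma 1 to each inserted Haar unitary that occurs in $|\langle w\rangle|^2=\langle w\rangle\langle w^\dagger\rangle$. A *diagram* is a choice of one permutation for each of these unitaries. There are at most $2Ln$ of them, so the absolute values of the coefficients of all diagrams sum to at most $\Gamma_K^{2Ln}$.

Fix a diagram. In each slab that occurs in $w$, choose a most frequent permutation $\omega$, and let $S$ be the union of the intervals that carry it. There are at most $(2K)!$ permutations to choose from, so
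$$
d^{-|S|}\le\theta:=d^{-\ell n/(2K)!}.
$$
Together these intervals contribute $\mathcal T_\omega^S$. Apply (W1) to this operator and, separately, to the remaining intervals. The $V$-letter at position $u$ then becomes $Q_uP_u$, where $P_u$ acts on $S$ and $Q_u$ acts on the rest of the slab. The $Q$'s are independent of the $P$'s, and we condition on them.

The diagram is now the average of a product of two traces. The second trace has modulus at most one. We claim that
$$
\mathbb E'\,|\text{diagram}|\le C\big(\theta^{1/2}+e^{-\kappa s/4}\big), \tag{14}
$$
where $C$ depends only on $L$.

Call two $V$-positions in the *first* trace *linked* if they belong to the same slab and to the same cycle of its permutation $\omega$.

#### 1. No linked pair

The first letter of $w$ is a $V$-letter. Since $\omega$ has no fixed points, its Weyl operator $P_1$ is uniform up to a phase. It is also independent of all other Weyl operators in the first trace. By Eq. (4), the mean modulus of that trace is at most $\theta$. This proves Eq. (14) in this case.

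#### 2. A shortest link within one syllable

Suppose from now on that linked pairs exist. Choose one, $u<v$, with $v-u$ minimal. Let $i$ be its colour and $S$ the chosen set of its slab.

Apply (W2) to this pair, and apply (W1) to $\omega'$. Positions $u$ and $v$ then carry $Q_uP_uP$ and $Q_vP_vP^\dagger$, where $P$ is a fresh uniform Weyl operator on $S$ that appears nowhere else. Let $Z$ be the product of the letters strictly between the two positions. Averaging over $P$, and bounding all outside factors in operator norm, gives
$$
|\text{diagram}|\le\mathbb E_{\rm Weyl}\,\|\Pi_S(ZQ_vP_v)\|_2 . \tag{15}
$$

If $u$ and $v$ lie in one syllable, then Eq. (13) shows that $Z$ is a traceless observable $a$ of colour $i$. The unitary $Q_v$ commutes with all operators on $S$, so the norm in Eq. (15) equals $\|\Pi_S(aP_v)\|_2$. If $\omega'$ fixes $v$, then $P_v=\mathbb 1$ and Lemma 4(a) applies. Otherwise $P_v$ is uniform and Eq. (4) applies. Both alternatives give Eq. (14).

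#### 3. A shortest link between different syllables

In this case a syllable timelike to $i$ lies between $u$ and $v$. Take the last such syllable. Let $u'$ be the position of its final letter, and let $S'$ be the chosen set of that letter's slab.

The operator $P'=P_{u'}$ is uniform on $S'$ up to a phase. It is also *independent of every other Weyl operator in Eq. (15)*. Indeed, a link from $u'$ to another position strictly between $u$ and $v$ would be shorter than $v-u$, and position $v$ belongs to a different slab.

Write $ZQ_vP_v=Z_1P'Z_2$. Every letter of $Z_2$ has colour $i$ or a colour spacelike to $i$. Let $Y$ be the ordered product of the former, and $Z_3$ that of the latter. In
$$\Pi_S(Z_1P'Z_2)=\mathbb E_P\,PZ_1P'Z_2P^\dagger,$$
replace $Z_2P^\dagger$ by $YP^\dagger Z_3$. This takes a bounded number of spacelike exchanges and produces $\Pi_S(Z_1P'Y)Z_3$. By Lemma 4(c),
$$
\mathbb E'\|\Pi_S(Z_1P'Z_2)\|_2\le\mathbb E'\|\Pi_S(Z_1P'Y)\|_2+Ce^{-\kappa s/2}, \tag{16}
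$$
where the expectations now include the Weyl operators.

The operator $P'$ appears only once in the word on the right. After squaring the norm it appears together with its adjoint, and its average becomes a projection:
$$
\begin{aligned}
\mathbb E_{P'}\|\Pi_S(Z_1P'Y)\|_2^2
&=\mathbb E_P\mathbb E_{P'}\big\langle (Z_1^\dagger PZ_1)\;P'(YP^\dagger Y^\dagger)P'^\dagger\big\rangle\\
&=\mathbb E_P\big\langle (Z_1^\dagger PZ_1)\;\Pi_{S'}(YP^\dagger Y^\dagger)\big\rangle\\
&\le\mathbb E_P\|\Pi_{S'}(YP^\dagger Y^\dagger)\|_2 .
\end{aligned} \tag{17}
$$
The rest of the diagram has dropped out, whatever its crossings.

The operator $X=YP^\dagger Y^\dagger$ is a product of letters of colour $i$, and $S'$ belongs to a point timelike to $i$. Equation (4) gives
$$\mathbb E_P|\langle X\rangle|=\mathbb E_P|\langle Y^\dagger YP^\dagger\rangle|\le\theta,$$
and Lemma 4(b) controls $\Pi_{S'}X-\langle X\rangle\mathbb 1$. Hence
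$$
\mathbb E'\|\Pi_S(Z_1P'Y)\|_2^2\le2\theta+2e^{-\kappa s/2}.
$$
The Cauchy–Schwarz inequality, together with Eqs. (15) and (16), proves Eq. (14).

#### 4. Summing the diagrams

By Eqs. (8), (9) and (14),
$$
\mathbb E'|\langle w\rangle|^2\le C\,\Gamma_K^{2Ln}\big(\theta^{1/2}+e^{-\kappa s/4}\big)\le C\big(e^{-n}+e^{-\kappa s/8}\big).
$$
Combine this with Eqs. (10) and (12) and the bound $|f|\le1$. Each of $n$, $m$ and $s$ is at least a constant multiple of $\Lambda$. This proves Eq. (7), and with it Theorem 1. ∎

### D. Higher-order OTOCs

In this section, $A$-operators are supported within a fixed distance $R$ of $x$, and $B$-operators within distance $R$ of the origin. All have norm at most one, and constants may depend on $R$. We write
$$\Delta=v_Bt-|x|,\qquad \Lambda=\frac{\Delta^2}{t+|x|}.$$

#### 1. One front for all orders

Theorem 1 for the points $(0,0)$ and $(x,t)$ gives Eq. (2) for every admissible $\mu$. In particular, $\mathcal C^{(k)}$ tends to its free value whenever $\Delta/\sqrt t\to+\infty$, and to its commuting value whenever $\Delta/\sqrt t\to-\infty$.

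At fixed order, any dependence of the front position on $k$ is thus confined to a shift of size $O(\sqrt t)$. The window cannot be narrowed in general, because the $k=2$ correlator already varies on this scale [7,8]. Along any ray of velocity $|v|<v_B$, the approach to freeness is exponential in time.

#### 2. Individual circuits

Along such a ray the right side of Eq. (2) is summable in $t$, and the same holds for every mixed moment. By the Borel–Cantelli lemma, freeness emerges for almost every realization of the circuit.

For fixed Hermitian $A$ and $B$, with $A$ translated along the ray, the spectral distribution of $A(t)+B$ therefore converges almost surely to the free convolution of their spectral distributions. On rays with $|v|>v_B$ it converges to the classical convolution. For Pauli operators, the first limit is the arcsine law on $[-2,2]$ and the second is $\frac14\delta_{-2}+\frac12\delta_0+\frac14\delta_2$.

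#### 3. Arbitrary initial states

Experiments measure OTOCs in a prepared state [6]. Because Theorem 1 allows supports of size proportional to $\Lambda$, it also controls this case.

**Theorem 2.** *Let $\mu$ be the Haar measure, and let $\rho$ be any state chosen independently of the circuit. Put $O=A_1(t)B_1\cdots A_k(t)B_k$ with $t\geq 1$. There are $C,c>0$, depending only on $d$, $k$ and $R$, such that the following hold.*

*(a) If $\Delta>0$ and all $A_\alpha,B_\alpha$ are traceless, then* $\mathbb E|\mathrm{tr}(\rho O)|^2\le Ce^{-c\Lambda}$.

*(b) If $\Delta<0$ and $O_0=(A_1\cdots A_k)(t)\,B_1\cdots B_k$, then* $\mathbb E|\mathrm{tr}\,\rho(O-O_0)|^2\le Ce^{-c\Lambda}$.

The proof is in App. D. For non-identity Pauli operators, the correlator $\mathrm{tr}[\rho\,(A(t)B)^{2k}]$ of Refs. [6,14] is therefore close to $0$ behind the front and close to $1$ ahead of it. Its variance is at most $Ce^{-c\Lambda}$. On the infinite chain, circuit-to-circuit fluctuations that are inverse polynomial in $t$ can occur only within $O(\sqrt{t\log t})$ sites of the front.

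#### 4. Doped Clifford circuits

Uniform two-qubit Clifford gates form a 2-design, but they do not generate freeness. Pauli operators $A(t)$ and $B$ always commute or anticommute, so $\mathcal C^{(4)}=1$ at all times, while the free value is $0$. The universality assumption in Theorem 1 therefore cannot be dropped.

Now follow each Clifford gate, with probability $\epsilon\in(0,1)$, by a $T$ gate on one of its qubits. This law is admissible. Any such density of $T$ gates thus produces freeness throughout the cone $|x|<3t/5$, away from its front. The density affects the constants $C$ and $c$ but not the velocity. The eight-point OTOC of globally random doped Clifford circuits was computed in Ref. [23].

## IV. Discussion

For one-dimensional random circuits, these results answer the questions of Ref. [1] about designs and locality. The second moment of the gates fixes the region of spacetime in which operators scramble. For admissible gates, that same region is the one in which they become free at every fixed order. No large local dimension is needed, and the circuit need not approach a global design.

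Several problems remain open. Our constants deteriorate rapidly with the order, and we have not determined the true decay rates or treated orders that grow with time. We have also not computed the profile of higher OTOCs inside the window of width $\sqrt t$, where the joint law passes from classical to free independence.

The dynamics entered the proof only through Lemmas 2 and 3. Suitable four-point estimates in higher dimensions, or for gates that are not 2-designs, should therefore lead to similar theorems. Floquet and Hamiltonian systems would need a different argument, since Lemma 3 uses fresh randomness in time.

## Appendix A: Operator Spreading

We prove Lemma 2. Expand operators in Weyl strings. A Haar gate fixes the identity and acts irreducibly on the traceless two-site operators. By Schur orthogonality, cross terms between different input strings vanish in the mean squared coefficients. These coefficients evolve by a Markov chain, in which each gate replaces a non-identity two-site string by a uniformly random non-identity one [7,8].

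The support $\eta_t$ of the string is itself a Markov chain. Put $p_0=1/(d^2+1)$. Each gate independently draws an output pattern: left site only with probability $p_0$, right site only with probability $p_0$, and both sites otherwise. It produces this pattern if at least one input site is occupied, and it produces nothing otherwise. Using the same patterns for all initial conditions gives a monotone coupling. Moreover,
$$
\mathbb E\|\Pi_SX'\|_2^2=\sum_P|X_P|^2\,\Pr\big(\eta_T\cap S=\emptyset\mid\eta_0=\operatorname{supp}P\big). \tag{A1}
$$

Let $l_t$ and $r_t$ be the endpoints of a nonempty support. From one layer to the next, the centre of the rightmost active gate moves by $+1$ with probability $1-p_0$ and by $-1$ otherwise. Hence
$$\Big|r_T-r_0-\sum_{t=1}^T\xi_t\Big|\le1$$
for independent signs $\xi_t$ of mean $1-2p_0=v_B$. The left endpoint obeys the mirror statement. By Hoeffding's inequality, a deviation of the sum by $\beta$ in a given direction has probability at most $e^{-\beta^2/2T}$.

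If $\Delta<0$, the support can reach $S$ only through such a deviation. This proves (b).

For (a), monotonicity lets us start from a single site $y$ within distance $R$ of $x$. Except with probability $2e^{-\beta^2/2T}$, we then have $S\subset[l_T,r_T]$. Let $\eta^{\mathbb Z}_t$ be the process started with all sites occupied. As in oriented percolation [24],
$$
\eta^{y}_t=\eta^{\mathbb Z}_t\cap[l_t,r_t]. \tag{A2}
$$
This follows by induction. A gate with both inputs in $[l_t,r_t]$ is active for both processes or for neither. A gate containing an endpoint is active for both. The outputs therefore agree on all gates that touch the interval, and these gates cover $[l_{t+1},r_{t+1}]$.

The product measure with occupation probability $1-d^{-2}$ is stationary, since it describes a uniformly random Weyl string. By monotonicity $\eta^{\mathbb Z}_T$ dominates it, so
$$\Pr(\eta_T^{\mathbb Z}\cap S=\emptyset)\le d^{-2|S|}.$$
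Together with Eqs. (A1) and (A2), this proves (a). ∎

## Appendix B: Hidden Haar Blocks

We prove Lemma 3. The first step is a standard convexity argument for the existence of designs; compare Ref. [25].

Let $\mathcal D$ be the semigroup generated by gates from $\operatorname{supp}\mu$ on the bonds inside $I$. A closed subsemigroup of a compact group is a group. Modulo phases, the closure of $\mathcal D$ therefore contains all nearest-neighbour gates, and hence all unitaries on $I$ [26].

Let $\Phi(V)=V^{\otimes K}\otimes\bar V^{\otimes K}$. The Haar measure has full support, so $\mathbb E_{\rm Haar}\Phi(V)$ lies in the relative interior of the convex hull of $\Phi(U(d^\ell))$. This hull is the closure of the convex hull of $\Phi(\mathcal D)$. In finite dimensions, a convex set and its closure have the same relative interior. Thus the Haar moment is a convex combination of $\Phi(V)$ over finitely many $V\in\mathcal D$.

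Choose $h$ such that each of these $V$ is a product of at most $h/2$ gates. Place one gate in each pair of consecutive layers, and fill the rest of the block with identities. The weights of the convex combination define a measure $\nu$ that satisfies (b). All its gates lie in $\operatorname{supp}\mu$.

Let $\mu_0$ be the law of independent $\mu$-gates on the block. The polynomials in (a), restricted to $\operatorname{supp}\mu_0$, form a finite-dimensional space that contains the constants and is closed under conjugation. The $L^2(\mu_0)$ inner product is nondegenerate on it. There is therefore a real polynomial $\varphi$ such that
$$
\int F\,d\nu=\int F\varphi\,d\mu_0
$$
for every $F$ in this space. In particular $\int\varphi\,d\mu_0=1$, so $\|\varphi\|_\infty\geq1$. For any $0<p\le1/(2\|\varphi\|_\infty)$, the formula
$$
d\nu'=\frac{1-p\varphi}{1-p}\,d\mu_0
$$
defines a probability measure, and (a) holds. Up to translation there are only two block shapes, so one value of $p$ works for all blocks. ∎

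## Appendix C: Four-Point Estimates in the Modified Circuit

We prove Lemma 4. In each part we condition only on the data that specify the operators and the set $S$. We bound $1_\Omega$ by the indicator that the slabs among these data have at least $n$ good blocks.

The intervening layers may contain all or part of other blocks. We do not condition on the labels of those blocks. By independence, Lemma 3(a) and the 2-design property, the intervening gates then have the Haar moments required by Lemma 2.

*(a)* Condition on the labels of the slab that contains $S$. Between this slab and the observable lie $T=s$ layers, which contain none of the slab's gates. Apply Lemma 2(a) with $x=x'=x_i$ and $R=R_0$. For large $s$ we have $\beta\ge v_Bs/2$, so $\beta^2/2T\ge\kappa s$.

For the other two parts, let *box $i$* consist of the gates within distance $5s$ of $x_i$ between times $t_i-s-h$ and $t_i+s+h$, together with the labels of both slabs of $i$. The boxes are disjoint by Eq. (6). Any product of letters of colour $i$ can be written as the Heisenberg operator of some $\tilde X$ at either of these two times. The operator $\tilde X$ is supported within distance $R_0+2s+h\le4s$ of $x_i$, and it depends on the circuit only through box $i$.

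*(b)* Let $S$ belong to a slab of the point $j$. Condition on box $i$ and on the labels of that slab. The gates crossing the boundary of $S$ in this slab are identities. Hence the Heisenberg algebra of $S$, and with it $\Pi_S$, is the same at the start and at the end of the slab.

Use the end of box $i$ and the end of the slab that face each other. They are separated by $T$ layers, with
$$|t_i-t_j|-4s\le T\le|t_i-t_j|.$$
Apply Lemma 2(a) to the traceless part of $\tilde X$, whose 2-norm is at most one, with $R=4s$. Since $\Delta_{ij}\ge30s$,
$$
\beta\ge\Delta_{ij}-12s-1\ge\Delta_{ij}/2,\qquad \beta^2/2T\ge\Lambda/8\ge\kappa s .
$$

*(c)* Let the colours be $i$ and $j$. If $|t_i-t_j|\le4s$, then $|x_i-x_j|\ge26s$, and the letters commute exactly.

Otherwise condition on both boxes, and represent each letter at the end of its box that faces the other box. These ends are separated by $T=|t_i-t_j|-2s-2h\ge1$ layers. Apply Eq. (5) and Lemma 2(b) with $R=4s$. Now $\beta\ge|\Delta_{ij}|-8s-1\ge|\Delta_{ij}|/2$, and again $\beta^2/2T\ge\kappa s$. ∎

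## Appendix D: Arbitrary Initial States

We prove Theorem 2. Let $F$ be the set of sites within distance $R$ of the origin, and let $X$ be $O$ or $O-O_0$. Expand
$$X=\sum_{Q,P}X_{QP}\,Q\otimes P$$
in Weyl operators $Q$ on $F$ and $P$ outside $F$. Write $|P|$ for the size of the support of $P$.

Let $g$ be a product of independent single-site Haar unitaries outside $F$. It commutes with every $B_\alpha$ and can be absorbed into the first layer. Hence $g^\dagger Xg$ has the same law as $X$.

In $|\mathrm{tr}(\rho\,g^\dagger Xg)|^2$, apply the Cauchy–Schwarz inequality to the sum over $Q$, which costs a factor $d^{2|F|}$. Then average over $g$. Cross terms between different $P$ vanish, and each $P$ is replaced by a uniformly random string $P'$ with the same support. There are $(d^2-1)^{|P|}$ such strings. Since a reduced state has purity at most one,
$$\sum_{P'}|\mathrm{tr}\,\rho(Q\otimes P')|^2\le d^{|F|+|P|}.$$
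Using $d/(d^2-1)\le2/3$, we obtain
$$
\mathbb E|\mathrm{tr}(\rho X)|^2\le d^{3|F|}\;\mathbb E\sum_{Q,P}|X_{QP}|^2\,(2/3)^{|P|}. \tag{D1}
$$

For (b), the sum is at most $\|O-O_0\|_2^2$. The two words differ by at most $k^2$ spacelike exchanges, so Eq. (5) and Lemma 2(b) give the claim.

For (a), let $c_0$ be the constant $c$ of Theorem 1 for words of length $4k$. We may assume that $\Lambda$ is large. Choose a set $J$ of at least $c_0\Lambda$ sites that lie outside $F$ and within distance $c_0\Lambda$ of the origin. Form a random set $S\subset J$ by including each site independently with probability $1/3$. A string $P$ avoids $S$ with probability at least $(2/3)^{|P|}$. The sum in Eq. (D1) is therefore at most
$$
\mathbb E_S\|\Pi_SO\|_2^2=\mathbb E_S\,\mathbb E_\sigma\big\langle\sigma O\sigma^\dagger O^\dagger\big\rangle,
$$
where $\sigma$ is a uniform Weyl operator on $S$ at time zero.

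The event $\sigma=\mathbb 1$ has probability $(2/3+d^{-2}/3)^{|J|}\le(3/4)^{|J|}$. For $\sigma\ne\mathbb 1$, the operator inside the trace is
$$
\sigma\,A_1(t)B_1\cdots A_k(t)\,\big(B_k\sigma^\dagger B_k^\dagger\big)\,A_k(t)^\dagger\cdots B_1^\dagger A_1(t)^\dagger .
$$
The bracketed factor equals $B_kB_k^\dagger\otimes\sigma^\dagger$, so it is traceless. This is a reduced word of length $4k$ at two timelike points. Theorem 1 bounds the mean modulus of its trace by $Ce^{-c_0\Lambda/2}$, uniformly in $\sigma$. This proves (a). ∎
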